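# Recovering the context-specific structure of log-linear models with features of any length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The features of a log-linear model encode its context-specific independencies, and Strappa and Bromberg introduced a metric that measures how well a learned set of features reproduces them. We ask whether a learning algorithm can make this distance small. Existing methods with guarantees enumerate all possible scopes, which takes time $n^{\Theta(\log n)}$ when long features are present. For worst-case weights this cost is believed to be necessary. We show that it is not necessary for generic weights. Suppose that conditional probabilities are bounded away from zero and that the weight of each feature is perturbed by an inverse-polynomial amount. Then the structure can be recovered from independent samples, up to a $1/N$ fraction of the contexts of each pair of variables, in time $N^{O(\log\log N)}$, where $N$ bounds the size of the model. The lengths of the features, the degrees and the range of the correlations are unrestricted, and the model need not be hierarchical. The main tool is a search that finds a single feature with a random weight inside an otherwise arbitrary distribution. We also prove that reaching distance zero can require exponentially many samples.

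## 1. Introduction and Motivation

This paper gives an algorithm that recovers the independence structure of a log-linear model from independent samples. Such a model is specified by *features*, each an assignment to some of the variables, with one weight per feature. Unlike a graph, a set of features can express independencies that hold only in certain contexts [2, 3]. Many procedures learn these models by searching over features or contexts [4, 5, 6, 7]. To evaluate them, Strappa and Bromberg [1] count the pairs of variables and contexts on which a learned structure disagrees with the true one, and they prove that this count is a metric. Their work raises a basic question: can any efficient procedure be guaranteed a small value of this metric?

The known guarantees for independent samples concern Markov networks with interactions of order at most $\ell$, and the algorithms take time $n^{\Theta(\ell)}$ on $n$ variables [8, 9, 10]. This is a serious limitation for context-specific models. Their features are often long, as when they are paths of decision trees, and a feature of logarithmic length still affects an inverse-polynomial fraction of the contexts. The limitation is believed to be inherent, because a log-linear model can encode a sparse parity with noise [8, 11]. Gaitonde, Moitra and Mossel [12] avoid it, for bounded order and degree, by observing a trajectory of the Glauber dynamics in place of independent samples.

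The hard instances depend on exact cancellations among the weights. The metric of [1], in contrast, treats the structure as a property of the features alone, which is correct for almost all weights. This suggests studying the learning problem for generic weights. Random perturbations are known to help in supervised learning: Kalai, Samorodnitsky and Teng [13] perturb a product distribution, Chandrasekaran and Klivans [14] perturb the external field of a Markov network, and Kocaoglu et al. [15] perturb the coefficients of a sparse polynomial. In our problem there are no labels, the distribution is the unknown, and the only randomness is one number per feature.

Our main result, Theorem 2, is that this randomness suffices. Let $N$ bound the number of variables, the number of features, the size of the weights, and the inverses of the perturbation and of the desired error. The structure is then recovered in time $N^{O(\log\log N)}$, whatever the lengths of the features. The time is polynomial when the lengths are $O(\log N/\log\log N)$. No lower-order terms or external fields are added or perturbed. To our knowledge, this is the first guarantee in the metric of [1], and the first algorithm for general models of this kind that beats the enumeration of scopes from independent samples. Table 1 gives a comparison.

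| Method | Data | Guarantee | Time |
|---|---|---|---|
| Search over features or contexts [4–7] | independent samples | none known in the metric | varies |
| Enumeration [8–10] | independent samples | graph, for order $\ell$ | $n^{\Theta(\ell)}$ |
| Dynamics [12] | Glauber trajectory | graph, for constant order and degree | $\tilde O(n^2)$ |
| This work | independent samples, generic weights | context-specific structure, for any length | $N^{O(\log\log N)}$ |

*Table 1. Methods for learning the structure of log-linear models.*

Several ingredients have precedents. Growing scopes from their subsets is the strategy of [4, 13]. We use the unpredictability property of Santha and Vazirani [16] and a leave-one-out symmetry in the style of [17]. We control adaptivity with Shtarkov's sum [18], in the spirit of max-information [19]. The weights are fitted by pseudo-likelihood [20], analyzed through Pinsker's inequality as in [21]. Analytic continuation is used much as in population recovery [22]. The central new step is a search whose choices reveal so little about a weight that they cannot cancel its effect.

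Section 2 fixes the notation, and Section 3 describes the obstacles. Section 4 presents the search and proves it correct. Section 5 turns its output into a structure close to the true one, and Section 6 summarizes the method. Section 7 compares approximate and exact recovery, and Section 8 concludes. The lemmas are proved in Appendices A and B, and the auxiliary lemmas in Appendix C.

## 2. Background knowledge and Notation

### 2.1. Random variables

Let $V=\{1,\dots,n\}$. Each variable $X_v$ has a finite domain with at least two values, one of which is called $0$. We write $x_U$ for the restriction of a configuration $x$ to $U\subseteq V$, and $x_{-U}$ for its restriction to the complement. For a function $P$ of the configuration, let

$$\nabla_uP(x)=P(x)-P(0_u,x_{-u}).$$

The average of $|P|$ under a distribution $p$ is $\|P\|_p$, and its uniform average is $\|P\|_{\rm unif}$. Unsubscripted norms are Euclidean for vectors and spectral for matrices.

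### 2.2. Log-linear models

A *feature* $f$ assigns a value $f_v$ to each variable in its *scope* $S_f\subseteq V$. Its *length* is $|S_f|$. We identify $f$ with the indicator of this assignment. A set $F$ of features with weights $\theta_f$ defines

$$p(x)\propto e^{\psi(x)},\qquad \psi=\sum_{f\in F}\theta_f f .$$

We write $F_k$ for the features in $F$ of length at most $k$, and $\psi_k$ for the corresponding part of $\psi$. The *total weight* of a combination $\sum_g c_gg$ is $\sum_g|c_g|$.

### 2.3. Dependency models

We follow [1]. For $i\ne j$, the set $\mathcal X^{ij}$ of *contexts* consists of all assignments to the variables other than $X_i$ and $X_j$. A context belongs to $\mathcal X^{ij}(F)$ if it is compatible with some $f\in F$ whose scope contains $i$ and $j$. The false positives and false negatives of $G$ relative to $F$ are

$$FP_{ij}=|\mathcal X^{ij}(G)\setminus\mathcal X^{ij}(F)|,\qquad FN_{ij}=|\mathcal X^{ij}(F)\setminus\mathcal X^{ij}(G)|.$$

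The distance $d(F,G)$ is the sum of $FP_{ij}+FN_{ij}$ over all pairs.

The strength of an interaction in a context $z$ is

$$I_{ij}\psi(z)=\max_{x_i,x_j}\,|\nabla_i\nabla_j\psi(x_i,x_j,z)| .$$

It vanishes exactly when $X_i$ and $X_j$ are independent given $z$. In particular, it vanishes outside $\mathcal X^{ij}(F)$.

### 2.4. Assumptions

**Definition 1 (Positivity).** A distribution is *$\delta$-positive* if $p(x_v\mid x_{-v})\ge\delta$ for all $v$ and $x$.

Then $\delta\le1/2$, and each domain has at most $1/\delta$ values. Given any event determined by the variables outside $U$, every assignment to $U$ has probability between $\delta^{|U|}$ and $(1-\delta)^{|U|}$.

**Definition 2 (Generic weights).** Random weights are *$\sigma$-generic* if each $\theta_f$ has a conditional density at most $1/\sigma$ given all the others.

For instance, one may add to arbitrary weights independent errors that are uniform on intervals of length $\sigma$.

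If $z\in\mathcal X^{ij}(F)$, some $\theta_f$ has coefficient $\pm1$ in one of the differences defining $I_{ij}\psi(z)$. For generic weights, therefore,

$$\Pr\nolimits_\theta\,[\,I_{ij}\psi(z)\le t\,]\le 2t/\sigma\qquad\text{for } z\in\mathcal X^{ij}(F). \tag{1}$$

So $\mathcal X^{ij}(F)$ is almost surely the true set of dependent contexts.

**Example 1.** Take the $2^{\ell-1}$ features that assign an even number of ones to a hidden set of $\ell$ binary variables. With all weights equal to $1$, this is a noisy parity. With independent weights in $[1,1+\sigma]$, it is generic. For $\sigma\le1$ it is $\delta$-positive for an absolute constant $\delta$, since at most one feature is active at a time.

## 3. Structure recovery in log-linear models

A brute-force approach would list every feature of length $O(\log N)$, fit the weights, and discard what is not needed. The natural alternative grows scopes from smaller sets that have large moments. It meets three obstacles.

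1. Sets unrelated to any feature may have large moments, so that nothing is discarded.
2. A transformation that removes these spurious moments may also remove the signal. Randomness of the weights does not prevent this if the transformation is fitted to the same distribution.
3. The metric counts all contexts equally, whereas the samples may be concentrated on an exponentially small fraction of them.

**Example 2.** For binary variables let $\chi_T(x)=(-1)^{\sum_{v\in T}x_v}$. If the variables are independent and equal to $0$ with probability $3/4$, then every set $T$ has moment $\mathbb E\chi_T=2^{-|T|}$. Centering repairs this example, but not one with long-range dependence. On the other hand, for every positive $p$ and every nonempty $T$, the function $\chi_T(x)/p(x_T\mid x_{-T})$ has the sign of $\chi_T$ and mean exactly zero. This transformation erases the true scopes along with the false ones.

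Section 4 addresses the first two obstacles, and Section 5 the third.

## 4. Approach for an efficient search

Throughout this section, $k\ge2$ bounds the length of the feature being sought, $\gamma=\delta^k$, and $J=\lceil\log_2k\rceil$.

### 4.1. Preliminary definitions

**Definition 3 (Anchor).** An *anchor* is an assignment $X_u=a$. Its *reference distribution* $\nu$ is the law of $X_{-u}$ given $X_u\ne a$.

Samples from $\nu$ are obtained by rejection, with acceptance probability at least $\delta$. If a feature contains the anchor, then $\nu$ does not depend on the weight of that feature. This is where context-specificity is used.

Let $\chi_v(x)=1$ if $x_v=0$, and $\chi_v(x)=-1$ otherwise. Put $\chi_T=\prod_{v\in T}\chi_v$. A *family* is a collection of subsets of $V\setminus\{u\}$, each with fewer than $k$ elements.

**Definition 4 (Scores).** Given a family $\mathcal C$ of size $c$ and a configuration $x$ of $X_{-u}$, perform the following experiment.

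1. Draw $c^2-1$ samples from $\nu$ and insert $x$ at a uniformly random position, obtaining $x^1,\dots,x^{c^2}$.
2. Consider the matrices $B$, with rows indexed by $t\le c^2$ and columns by $T\in\mathcal C$, that satisfy
$$\gamma\le\chi_T(x^t)\,B_{tT}\le1 . \tag{2}$$
Using a fixed deterministic algorithm, find one for which $\|B\|^2$ is within $c^2$ of the minimum.
3. Return the row at the position of $x$.

Let $w(x)\in\mathbb R^{\mathcal C}$ be the expected value of the returned row. The *score vector* is $\Phi=\mathbb E_p\,w(X_{-u})$.

Step 2 is a convex minimization over a box and takes polynomial time. Running the experiment on a sample from $p$ gives an unbiased estimate of $\Phi$ with entries in $[-1,1]$. Minimizing the norm prevents many scores from being large at once, while the signs in (2) preserve the effect of a true feature.

### 4.2. Search algorithm

Sets are discarded at random, according to

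$$\Lambda(y)=\sin^2\big(\min\{|y|,\pi/2\}\big).$$

This function is continuously differentiable, and it satisfies

$$\Lambda(y)\le y^2,\qquad \Lambda'(y)^2=4\Lambda(y)(1-\Lambda(y))\le1,\qquad \Lambda(y)=1\ \text{ for }|y|\ge2 .$$

The algorithm tries the thresholds $\tau_i=\gamma2^{-i-1}$ for $i=1,\dots,R$, where $R$ is chosen below.

> **Algorithm 1.** $search(\mathcal C,j)$
>
> 1. If $j=J$, output $\mathcal C$ and return.
> 2. Estimate the score vector $\Phi$ of $\mathcal C$ from fresh samples.
> 3. For $i=1,\dots,R$:
>    - form $\mathcal S$ by keeping each $T\in\mathcal C$ independently with probability $\Lambda(\Phi_T/\tau_i)$;
>    - call $search(\mathcal S^+,j+1)$, where $\mathcal S^+=\{T\cup T' : T,T'\in\mathcal S,\ |T\cup T'|<k\}$.

For each anchor, we start with $j=0$ and the family of all sets with at most one element. The final list contains every feature with scope $T\cup\{u\}$, for every $T$ in an output family.

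### 4.3. Correctness and efficiency of the search

**Theorem 1.** *Given $k,\delta,\sigma,\eta$, with $\sigma,\eta\le1$, there is an algorithm that outputs a list $\mathcal L$ of features of length at most $k$, in time and number of samples*

$$\big(n/(\sigma\eta)\big)^{O(1)}\,\delta^{-O(k\log k)},$$

*with the following property. Let $p_0$ be any positive function and $f$ any feature with $1\le|S_f|\le k$. Let $\theta$ have density at most $1/\sigma$, and suppose that $p\propto p_0\,e^{\theta f}$ is almost surely $\delta$-positive. On samples from $p$, the list contains $f$ with probability at least $1-\eta$ over $\theta$, the samples and the choices of the algorithm.*

**Proof.** Fix an anchor $X_u=a$ contained in $f$, and let $A=S_f\setminus\{u\}$. It suffices to show that $A$ belongs to an output family. We use Lemmas 1 and 2, stated after this proof.

We first study the *exact search*, which uses the true scores. Let $s=p(f=1)$. By Lemma 1, the scores of each family have the form

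$$\Phi(s)=(1-s)\alpha+s\beta,\qquad \|\alpha\|,\|\beta\|\le 2/\gamma,\qquad |\beta_T|\ge\gamma\ \text{ for }T\subseteq A, \tag{3}$$

where $\alpha$ and $\beta$ do not depend on $\theta$. This formula defines the exact search for every $s\in[0,1]$.

*i. The failure probability.* Call a family *$j$-complete* if it contains every subset of $A$ with at most $2^j$ elements. The initial family is $0$-complete. If $\mathcal S$ is $j$-complete, then $\mathcal S^+$ is $(j+1)$-complete, and a $J$-complete family contains $A$.

Let $e_j(\mathcal C,s)$ be the probability that the exact $search(\mathcal C,j)$ outputs no family containing $A$. Define

$$E_j=\max_{\mathcal C\ j\text{-complete}}\ \int_0^1e_j(\mathcal C,s)\,ds .$$

Then $E_J=0$.

*ii. A recurrence.* Fix $j<J$ and a $j$-complete family $\mathcal C$. For each $T\in\mathcal C$ with $T\subseteq A$, there is $s_T\in[0,1]$ such that

$$|\Phi_T(s)|\ge\gamma\,|s-s_T|\qquad\text{for all } s\in[0,1]. \tag{4}$$

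Indeed, $\Phi_T$ is affine and $|\Phi_T(1)|\ge\gamma$. Take $s_T$ to be its root if it has one in $[0,1]$, and $s_T=0$ otherwise.

There are at most $2^k\le1/\gamma$ points $s_T$. Let $\rho(s)$ be the distance from $s$ to the nearest one. The set where $\rho(s)\le2^{-R}$ has measure at most $2^{1-R}/\gamma$. The rest of $[0,1]$ is the union of the sets

$$U_i=\{s: 2^{-i}<\rho(s)\le2^{1-i}\},\qquad i=1,\dots,R.$$

For $s\in U_i$, (4) gives $|\Phi_T(s)|\ge2\tau_i$ for all $T\in\mathcal C$ with $T\subseteq A$. So the family $\mathcal S$ selected at threshold $\tau_i$ is $j$-complete with probability one. Writing $P_s$ for its law, we obtain

$$e_j(\mathcal C,s)\le\sum_{\mathcal S\ j\text{-complete}}P_s(\mathcal S)\,e_{j+1}(\mathcal S^+,s)\qquad\text{for } s\in U_i .$$

The set $U_i$ is covered by at most $1/\gamma$ intervals $I\subseteq[0,1]$ of length at most $4\cdot2^{-i}$. On each of them, Lemma 2 gives

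$$\sum_{\mathcal S}\max_{s\in I}P_s(\mathcal S)\le1+\frac{2|I|\,\|\beta-\alpha\|}{\tau_i}\le1+\frac{64}{\gamma^2}\le\frac{65}{\gamma^2}.$$

The essential point is that this bound does not depend on $i$. Replacing $P_s(\mathcal S)$ by its maximum on $I$ and integrating,

$$\int_{I\cap U_i}e_j(\mathcal C,s)\,ds\le\frac{65}{\gamma^2}\,E_{j+1}.$$

Summing over the intervals and over $i$,

$$E_j\le\frac{2^{1-R}}{\gamma}+D\,E_{j+1},\qquad D=\frac{65R}{\gamma^3}.$$

Since $D-1\ge2/\gamma$, downward induction gives $E_j\le2^{-R}(D^{J-j}-1)$.

*iii. The number of thresholds.* The inequality $y\le2^y$ gives $R^J\le(2J)^J2^{R/2}$. Hence

$$E_0\le2^{-R/2}\,(130J/\gamma^3)^J .$$

The parameter $s$ increases with $\theta$ at rate $s(1-s)$. By positivity, $\gamma\le s\le1-\delta$ almost surely, so $s$ has density at most $1/(\sigma\gamma^2)$. The exact search therefore fails with probability at most $E_0/(\sigma\gamma^2)$. Let $R$ be the least integer with

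$$2^{R/2}\ge\frac{4\,(130J/\gamma^3)^J}{\sigma\gamma^2\eta}.$$

The failure probability is then at most $\eta/4$. Both $2^R$ and the bound $Q=JR^J$ on the number of selections are at most $(\sigma\eta)^{-O(1)}\delta^{-O(k\log k)}$.

*iv. Finite samples.* By (3) and $\Lambda(y)\le y^2$, each selected family in the exact search has expected size at most $4/(\gamma\tau_R)^2$. Put $L=16Q/(\eta\gamma^2\tau_R^2)$. By Markov's inequality, some selected family exceeds size $L$ with probability at most $\eta/4$. The actual algorithm abandons an anchor when this happens, so its families have size at most $c^*=\max\{n,L^2\}$.

Estimate each score vector by averaging $\lceil(4Qc^*/(\eta\tau_R))^2\rceil$ independent experiments. Each entry then has expected absolute error at most $\eta\tau_R/(4Qc^*)$. Couple the actual and exact searches by using the same uniform random numbers for their decisions. Since $|\Lambda'|\le1$, a decision made on a common family differs with probability at most $\eta/(4Qc^*)$. There are at most $Qc^*$ decisions, so the searches diverge, before the anchor is abandoned, with probability at most $\eta/4$.

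There are at most $n/\delta$ anchors and at most $1/\gamma$ features per scope. The expected running time, including rejection sampling, thus has the stated form. Stopping at $4/\eta$ times this bound adds at most $\eta/4$ to the failure probability. ∎

The two lemmas used above are proved in Appendix A.

**Lemma 1.** *In the setting of Theorem 1, let the anchor be contained in $f$. For every family $\mathcal C$ there are vectors $\alpha,\beta$, independent of $\theta$, that satisfy (3).*

**Lemma 2.** *Let $P_s$ be the law of the family obtained by keeping each $T$ independently with probability $\Lambda(\Phi_T(s)/\tau)$, where $\Phi(s)=(1-s)\alpha+s\beta$. For every closed interval $I$,*

$$\sum_{\mathcal S}\max_{s\in I}P_s(\mathcal S)\le1+2|I|\,\|\beta-\alpha\|/\tau .$$

The random selection matters here. A hard threshold may produce a new family each time one of about $\tau^{-2}$ scores crosses it. Lemma 2 replaces this count by a quantity of order $|I|/\tau$, and the length of $I$ cancels the threshold.

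## 5. Recovery in the metric

From now on $\delta$ is fixed, and implicit constants may depend on it.

**Theorem 2.** *There is an algorithm with the following guarantee. It receives integers $N\ge4$ and $\ell\ge2$, and independent samples from a log-linear model $p$ with unknown feature set $F$. Suppose that:*

- *the features have length at most $\ell$, where $\ell=n$ is allowed;*
- *the weights are $\sigma$-generic, and $n,|F|,1/\sigma\le N$;*
- *almost surely, $p$ is $\delta$-positive and $|\theta_f|\le N$ for all $f\in F$.*

*With probability at least $1-1/N$, the algorithm outputs a set $G$ of $N^{O(1)}$ features such that*

$$FP_{ij}+FN_{ij}\le|\mathcal X^{ij}|/N\qquad\text{for every pair } i\ne j .$$

*Its running time and number of samples are*

$$N^{O(1)}\,\kappa^{O(\kappa)},\qquad \kappa=\min\{\ell,\log_2N\},$$

*which is at most $N^{O(\log\log N)}$.*

**Proof.** We may increase $N$ until it exceeds any constant depending on $\delta$. Put $b=1-\delta$ and $W=N^2$, so that $\psi$ has total weight at most $W$. We use Lemmas 3–5, stated after this proof.

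*i. Parameters.* Let $C$ be the least integer with $b^{C/2}\le\delta^{12}$. Choose $r\in(0,\delta)$ with $(1+r/\delta)^C\le b^{-1/4}$, and let $\zeta=\zeta(r,\delta)$ be the exponent in Lemma 5. For an integer $C'\ge1$, define

$$h=\lceil2\log_2N\rceil+2,\qquad k=C'h,\qquad K=Ck,$$

$$M=N\Big(\frac{eK}{\delta h}\Big)^h,\qquad \omega=\frac1{8N^6M}.$$

Take $C'$ large enough that

$$10\,\delta^{-3}N^5\,b^{\zeta k/4}\le\omega^3/2 . \tag{5}$$

Such a $C'$ depends only on $\delta$. Indeed, (5) is equivalent to

$$\big(b^{\zeta C'/4}(eCC'/\delta)^3\big)^h\le\frac{\delta^3}{10240\,N^{26}},$$

where $N^{26}\le2^{13h}$ and the base on the left tends to zero as $C'$ grows. Thus $K=O(\log N)$, and both $M$ and $1/\omega$ are $N^{O(1)}$.

*ii. Search.* Run the algorithm of Theorem 1 with length bound $\min\{\ell,K\}$, density bound $N$ and $\eta=N^{-3}$. For each $f\in F_K$, condition on the other weights and absorb the other features into $p_0$. A union bound shows that the list $\mathcal L$ contains $F_K$, except with probability $N^{-2}$.

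*iii. Pruning and fitting.* Lemma 4 produces a sublist $\mathcal L'\supseteq F_k$, each of whose scopes lies inside the scope of a member of $F_K$. Applying Lemma 3 to $\mathcal L'$ gives a combination $\varphi$ of its features, of total weight at most $W$, such that

$$\|\nabla_u(\varphi-\psi)\|_p\le N^4b^{k/2}\qquad\text{for all } u.$$

*iv. Passing to the uniform distribution.* Let $P=\nabla_u(\varphi-\psi_K)$. This is a combination of features of total weight at most $4W$, whose scopes lie inside at most $N$ sets of size at most $K$.

A feature longer than $K$ has at least $K$ assignments outside $u$. So $\nabla_u(\psi-\psi_K)$ has norm at most $Wb^K$, both under $p$ and under the uniform distribution. In particular, $\|P\|_p\le2N^4b^{k/2}$. Lemma 5 and the choice of $r$ give

$$\|P\|_{\rm unif}\le(4N^2)^{1-\zeta}\,(2N^5b^{k/4})^{\zeta}\le4N^5b^{\zeta k/4}.$$

Hence $\|\nabla_u(\varphi-\psi)\|_{\rm unif}\le5N^5b^{\zeta k/4}$.

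Bound the maximum in the definition of $I_{ij}$ by a sum over at most $\delta^{-2}$ values. Applying $\nabla_j$ increases the uniform norm by a factor of at most $1+1/\delta\le2/\delta$. With (5), this gives

$$\|I_{ij}\varphi-I_{ij}\psi\|_{\rm unif}\le10\,\delta^{-3}N^5b^{\zeta k/4}\le\omega^3/2 .$$

Call a context *inaccurate* if $|I_{ij}\varphi-I_{ij}\psi|>\omega^2$ there. By Markov's inequality, at most a fraction $\omega/2$ of $\mathcal X^{ij}$ is inaccurate.

*v. Selection.* The *candidates* are the members of $\mathcal L'$ with length between $2$ and $h$. By step iii, there are at most $N(eK/h)^h\delta^{-h}=M$ of them. For a candidate $g$ and distinct $i,j\in S_g$, let

$$q_{ij}(g)=\frac{|\{z\in\mathcal X^{ij}(\{g\}) : I_{ij}\varphi(z)\le\omega^2\}|}{|\mathcal X^{ij}|}.$$

Estimate all these fractions within $\omega$ by sampling uniform contexts. By Hoeffding's inequality, this takes polynomial time and fails with probability at most $N^{-2}$. Let $G$ consist of the candidates for which every estimate is at most $2\omega$.

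*vi. False negatives.* Fix $f\in F$ and distinct $i,j\in S_f$. Consider the contexts compatible with $f$ in which $I_{ij}\psi\le2\omega^2$. By (1), their expected fraction of $\mathcal X^{ij}$ is at most $4N\omega^2$. It exceeds $\omega/2$ with probability at most $8N\omega$. A union bound over at most $N^3$ triples $(f,i,j)$ excludes this for all of them, except with probability $8N^4\omega\le N^{-2}$.

Adding the inaccurate contexts shows that $q_{ij}(f)\le\omega$ for every candidate $f\in F$. So every feature of $F$ with length between $2$ and $h$ belongs to $G$. A longer feature is compatible with at most a fraction $2^{1-h}$ of the contexts. Therefore

$$FN_{ij}/|\mathcal X^{ij}|\le N2^{1-h}\le1/(2N).$$

*vii. False positives.* In a false positive context, $I_{ij}\psi=0$. Such a context is either inaccurate, or is counted by $q_{ij}(g)$ for some $g\in G$. Every $g\in G$ has $q_{ij}(g)\le3\omega$. Therefore

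$$FP_{ij}/|\mathcal X^{ij}|\le\omega/2+3\omega M\le1/(2N).$$

The failure probabilities add up to at most $8N^{-2}\le1/N$. Step ii takes time $N^{O(1)}\kappa^{O(\kappa)}$, and the other steps take time polynomial in $N$ and $|\mathcal L|$. ∎

The following lemmas use the assumptions and notation of Theorem 2. They are proved in Appendix B.

**Lemma 3.** *Let $k\ge1$ be any integer, and let a list $\mathcal L\supseteq F_k$ be given. In time polynomial in $N$, $|\mathcal L|$ and $b^{-k}$, one can find a combination $\varphi$ of features in $\mathcal L$, of total weight at most $W$, such that with probability at least $1-N^{-2}$,*

$$\|\nabla_u(\varphi-\psi)\|_p\le N^4b^{k/2}\qquad\text{for all } u .$$

**Lemma 4.** *Let $k$ and $K$ be as in step i. Given a list $\mathcal L$, one can compute a sublist $\mathcal L'$ in time polynomial in $N$ and $|\mathcal L|$. Outside an event of probability $4N^{-2}$, if $\mathcal L\supseteq F_K$, then $\mathcal L'\supseteq F_k$ and every scope in $\mathcal L'$ lies inside the scope of a member of $F_K$.*

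**Lemma 5.** *For every $r\in(0,\delta)$ there is $\zeta=\zeta(r,\delta)\in(0,1)$ with the following property. Let $P$ be a combination of features of total weight at most $W'$, whose scopes lie inside $m\ge1$ sets of size at most $K$. For every $\delta$-positive $p$,*

$$\|P\|_{\rm unif}\le(W')^{1-\zeta}\,\big(m\,(1+r/\delta)^K\,\|P\|_p\big)^{\zeta}.$$

## 6. Summary of the method

Table 2 shows where each obstacle of Section 3 is removed.

| Obstacle | Remedy | Reference |
|---|---|---|
| Too many large moments | scores of bounded total norm | Lemma 1 |
| Fitting cancels the signal | fit in a context that disables the feature | Lemma 1 |
| The candidates depend on the weight | random selection at several thresholds | Lemma 2, Theorem 1 |
| Most contexts are never observed | pruning and analytic continuation | Lemmas 4 and 5 |

*Table 2. The parts of the argument.*

The complete procedure is as follows.

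1. Run Algorithm 1 from every anchor to obtain a list of features.
2. Fit weights on this list by pseudo-likelihood.
3. Remove the scopes on which the fitted function has a small mixed difference, and fit again.
4. Output the short features whose interactions are visible in nearly all the contexts they cover.

## 7. Comparison between approximate and exact recovery

When the features are short, a small enough distance forces exact conclusions. The *Markov network* of a feature set joins two variables when some scope contains both.

**Corollary 1.** *In Theorem 2, suppose that $N>\delta^{-\ell}$. With probability at least $1-1/N$, the output has no false negatives and has the same Markov network as $F$. If, in addition, each set $\mathcal X^{ij}(F)$ depends on at most $\Delta$ variables and $N>\delta^{-\ell-\Delta}$, then $d(F,G)=0$.*

**Proof.** Here $\ell\le h$, so step vi shows that $G$ contains every feature of $F$ of length at least two. The features of $G$ have length at most $\ell$. A false edge $ij$ would therefore give $FP_{ij}\ge\delta^\ell|\mathcal X^{ij}|$, contradicting Theorem 2.

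Under the additional assumption, a false positive context remains one when all but at most $\ell+\Delta$ of its variables are changed. It would give $FP_{ij}\ge\delta^{\ell+\Delta}|\mathcal X^{ij}|$, which is again impossible. ∎

Without an assumption of this kind, distance zero is out of reach even with unlimited computation.

**Theorem 3.** *For every $n\ge3$ and every algorithm using $m$ samples, there is a $(1/4)$-positive model on $n$ binary variables, with $n-2$ features of length three and $(2/n)$-generic weights, for which*

$$\Pr[\,d(F,G)=0\,]\le2^{2-n}(1+\sqrt m).$$

**Proof.** For $y\in\{0,1\}^{\{3,\dots,n\}}$, let $F_y$ consist of the features

$$\langle X_1=1,\ X_2=1,\ X_v=y_v\rangle,\qquad v=3,\dots,n.$$

Give them independent weights $\theta_v$, uniform on $[-1/n,1/n]$. Changing one variable changes $\psi$ by at most $1$, so the model is $(1/4)$-positive. The set $\mathcal X^{12}(F_y)$ omits exactly one context, the complement of $y$. Thus an output at distance zero determines $y$.

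Choose $y$ uniformly, and write

$$\psi(x)=x_1x_2\Big(s+\sum_{v\ge3}c_vx_v\Big),\qquad c_v=(2y_v-1)\theta_v,\qquad s=-\sum_{v:\,y_v=0}c_v .$$

The vector $c$ is independent of $y$. Given $c$, the law $P_s$ of the samples depends on $y$ only through $s\in[-1,1]$.

The derivative of the log-likelihood in $s$ is a centered sum of $m$ independent indicators, so its mean absolute value is at most $\sqrt m/2$. By Auxiliary Lemma 1, the sum of $\max_sP_s$ over all possible data sets is at most $1+\sqrt m$. Any rule therefore guesses $y$ with probability at most $2^{2-n}(1+\sqrt m)$. This holds on average over $y$, and hence for some $y$. ∎

## 8. Conclusions

For generic weights, the context-specific structure of a log-linear model can be learned in the metric of [1] in time $N^{O(\log\log N)}$. The guarantee covers features of any length and contexts that essentially never occur in the data. Theorem 3 shows that a graded measure of error is needed to state such a result, since exact recovery can require exponentially many samples.

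The bound falls short of polynomial time for features of logarithmic length. The loss occurs in the recurrence in the proof of Theorem 1, where each of the $\log k$ levels costs a factor $\delta^{-O(k)}$. Whether the total can be reduced to $\delta^{-O(k)}$ remains open. The exponents have not been optimized, and we make no claim about practical performance.

## Appendix A. Lemmas for the search

**Proof of Lemma 1.** We first construct a vector function that satisfies the sign constraints and has small second moments. We then show that the computed function $w$ is nearly as good.

Order the variables in $V\setminus\{u\}$, and define

$$r_v(x)=\frac{\delta\,\chi_v(x)}{\Pr_\nu[\chi_v(X)=\chi_v(x)\mid X_{<v}=x_{<v}]},\qquad w^*_T=\prod_{v\in T}r_v .$$

By positivity, each denominator lies in $[\delta,1]$. Hence $\gamma\le\chi_Tw^*_T\le1$.

Draw $X$ from $\nu$. Using independent coins, let $Z_v=\chi_v(X)$ with probability $|r_v(X)|$, and $Z_v=0$ otherwise. Given $X_{<v}$ and $Z_{<v}$, the variable $Z_v$ equals each of $1$ and $-1$ with probability exactly $\delta$. So the $Z_v$ are independent and centered. Their products $Z_T$ are orthogonal, have second moments at most $1$, and satisfy $\mathbb E[Z_T\mid X]=w_T^*(X)$. Jensen's inequality gives, for every vector $y$,

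$$\mathbb E_\nu\langle y,w^*\rangle^2\le\mathbb E\Big(\sum_Ty_TZ_T\Big)^2\le\|y\|^2 .$$

Thus the second-moment matrix $\Gamma$ of $w^*$ has norm at most $1$.

Now run the experiment of Definition 4 with $x$ also drawn from $\nu$. The $c^2$ points are independent, and the position of $x$ is uniform and independent of the resulting sequence. The matrix $B^*$ with rows $w^*(x^t)$ satisfies (2).

Let $\widehat\Gamma=(B^*)^{\top}B^*/c^2$. Each of its $c^2$ entries has variance at most $c^{-2}$, so the expected Frobenius norm of $\widehat\Gamma-\Gamma$ is at most $1$. Consequently,

$$\mathbb E\|B\|^2/c^2\le\mathbb E\|\widehat\Gamma\|+1\le3 .$$

The returned row is a uniformly random row of $B$. Another application of Jensen's inequality gives

$$\mathbb E_\nu\langle y,w\rangle^2\le\mathbb E\|By\|^2/c^2\le3\|y\|^2 . \tag{6}$$

Define

$$\alpha=\mathbb E_p[w\mid f=0],\qquad \beta=\mathbb E_p[w\mid f=1].$$

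Then $\Phi=(1-s)\alpha+s\beta$. The function $w$ depends only on $\nu$ and $\mathcal C$. Neither $\nu$ nor the two conditional laws depend on $\theta$, so $\alpha$ and $\beta$ do not either.

Take any $\theta$ for which $p$ is $\delta$-positive. Then $\nu(x_{-u})\ge\delta\,p(x_{-u})$, and both events $f=0$ and $f=1$ have probability at least $\gamma$. Each conditional law of $X_{-u}$ is therefore bounded by $\nu/\gamma^2$. For a unit vector $y$, (6) gives

$$\langle y,\beta\rangle^2\le\gamma^{-2}\,\mathbb E_\nu\langle y,w\rangle^2\le3/\gamma^2,$$

and the same holds for $\alpha$.

Finally, if $T\subseteq A$, then $\chi_T$ is constant on the event $f=1$. By (2), $w_T$ has constant sign and magnitude at least $\gamma$ on that event. Hence $|\beta_T|\ge\gamma$. ∎

**Proof of Lemma 2.** Write $\lambda_T=\Lambda(\Phi_T(s)/\tau)$, and use a dot for the derivative in $s$. Then

$$\dot\lambda_T^2=4\lambda_T(1-\lambda_T)\,(\beta_T-\alpha_T)^2/\tau^2 .$$

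In particular, $\dot\lambda_T=0$ when $\lambda_T\in\{0,1\}$. Differentiating the product that defines $P_s$ gives

$$\dot P_s(\mathcal S)=P_s(\mathcal S)\sum_{T:\,0<\lambda_T<1}\frac{(\mathbf 1[T\in\mathcal S]-\lambda_T)\,\dot\lambda_T}{\lambda_T(1-\lambda_T)} .$$

Under $P_s$, the terms of this sum are independent and centered. Their variances add up to at most $4\|\beta-\alpha\|^2/\tau^2$. By the Cauchy–Schwarz inequality,

$$\sum_{\mathcal S}|\dot P_s(\mathcal S)|\le2\|\beta-\alpha\|/\tau .$$

Auxiliary Lemma 1 completes the proof. ∎

## Appendix B. Lemmas for recovery in the metric

**Proof of Lemma 3.** For a function $\varphi$, let $p_\varphi\propto e^\varphi$, and define

$$\operatorname{Loss}(\varphi)=-\sum_u\mathbb E_p\log p_\varphi(X_u\mid X_{-u}).$$

We minimize this over combinations of features in $\mathcal L$ with total weight at most $W$. The loss is convex in the coefficients, and one sample gives an unbiased gradient of norm at most $n\sqrt{|\mathcal L|}$.

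On a convex set of diameter $D$, with stochastic gradients of norm at most $H$, averaged projected stochastic gradient descent has expected excess loss $O(DH/\sqrt t)$ after $t$ steps [23]. By Markov's inequality, polynomially many steps give excess loss at most $b^k$ with probability at least $1-N^{-2}$.

The truncation $\psi_k$ is feasible. Replacing $\psi$ by $\psi_k$ changes the conditional log-probability at $u$ by at most

$$2\max_a|(\psi-\psi_k)(a,X_{-u})|,$$

whose expectation is at most $2Wb^k$. Hence

$$\operatorname{Loss}(\varphi)-\operatorname{Loss}(\psi)\le2nWb^k+b^k\le3N^3b^k .$$

The left side is the sum over $u$ of the expected Kullback–Leibler divergences between the conditional laws of $X_u$ under $p$ and $p_\varphi$. Let $\varepsilon_u(x_{-u})$ be their total variation distance. Pinsker's inequality gives

$$\mathbb E_p\,\varepsilon_u\le\sqrt{3N^3b^k/2}.$$

If $\varepsilon_u\le\delta/2$, all probabilities in both conditional laws are at least $\delta/2$, and so $|\nabla_u(\varphi-\psi)|\le4\varepsilon_u/\delta$. Otherwise,

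$$|\nabla_u(\varphi-\psi)|\le2W\le4W\varepsilon_u/\delta .$$

In both cases the bound $4W\varepsilon_u/\delta$ applies. Its expectation is at most $N^4b^{k/2}$ once $N\ge25/\delta^2$. ∎

The next two proofs use mixed differences. Let $X\sim p$, let $Y$ be uniform and independent of $X$, and define

$$\partial_TP=\sum_{U\subseteq T}(-1)^{|T\setminus U|}P(Y_U,X_{-U}),\qquad D_T(P)=\mathbb E\,|\partial_TP| .$$

The quantity $D_T$ is a seminorm. For a feature $g$, we have $\partial_Tg=0$ unless $T\subseteq S_g$, in which case

$$\partial_Tg=\prod_{v\in T}\big(\mathbf 1[Y_v=g_v]-\mathbf 1[X_v=g_v]\big)\prod_{v\in S_g\setminus T}\mathbf 1[X_v=g_v]. \tag{7}$$

**Proof of Lemma 4.** Put $t=\delta^{2k}N^{-4}$. Our parameters satisfy

$$N\le\delta^{-k},\qquad 8\le\delta^{-k},\qquad b^{K/2}\le\delta^{12k},\qquad K\ge2k .$$

*True scopes have large differences.* Let $f\in F_k$ have nonempty scope $T$. Consider the event $\mathcal E$ that $Y_v=f_v$ and $X_v\ne f_v$ for every $v\in T$. It has probability at least $\delta^{2k}$.

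On $\mathcal E$ we have $f(X)=0$ and $\partial_Tf=1$. So the law of $(X,Y)$ given $\mathcal E$ does not depend on $\theta_f$, and

$$\mathbb E[\partial_T\psi\mid\mathcal E]=\theta_f+\mu,$$

where $\mu$ depends only on the other weights. Thus $D_T(\psi)\ge\delta^{2k}|\theta_f+\mu|$. By genericity and a union bound, $D_T(\psi)\ge t$ for all such $f$, except with probability $2N^{-2}$.

*Other scopes have small differences.* Suppose that $|T|\le k$ and that $T$ lies inside no scope of $F_K$. By (7),

$$D_T(\psi)\le Wb^{K-k}\le N^2\delta^{12k}<t/4 .$$

*The two cases can be distinguished.* Apply Lemma 3 to $\mathcal L$ with length $K$, obtaining $\varphi$. For $u\in T$ and $|T|\le k$, Auxiliary Lemma 2 gives

$$|D_T(\varphi)-D_T(\psi)|\le\delta^{-k}\,\|\nabla_u(\varphi-\psi)\|_p\le\delta^{11k}N^4\le t/8 .$$

By (7), $\partial_T\varphi$ is computable in polynomial time and is bounded by $W$. So we can estimate $D_T(\varphi)$ within $t/8$ for all the scopes in $\mathcal L$ of size at most $k$, with failure probability $N^{-2}$.

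Let $\mathcal L'$ consist of the features of length at most $k$ whose scopes have estimate at least $t/2$. A feature with empty scope does not affect $p$ and may be ignored. The two bounds above give the conclusion, with total failure probability at most $4N^{-2}$. ∎

**Proof of Lemma 5.** Write $P=\sum_gc_gg$ with $\sum_g|c_g|\le W'$. We may assume $P\ne0$. For complex $z$, define the polynomial

$$H(z)=\mathbb E\Big[\operatorname{sgn}(P(Y))\sum_gc_g\prod_{v\in S_g}\big((1-z)\mathbf 1[X_v=g_v]+z\,\mathbf 1[Y_v=g_v]\big)\Big].$$

Then $H(1)=\|P\|_{\rm unif}$.

Suppose that $|z-z_0|\le\delta$ for some $z_0\in[0,1]$. The factor indexed by $v$ has modulus at most

$$(1-z_0)\mathbf 1[X_v=g_v]+z_0\mathbf 1[Y_v=g_v]+\delta .$$

Given all other coordinates of $X$ and $Y$, this has expectation at most $(1-\delta)+\delta=1$. Successive conditioning shows that $|H(z)|\le W'$ on the closed $\delta$-neighborhood of $[0,1]$.

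On the other hand, (7) gives the expansion

$$H(z)=\sum_Tz^{|T|}\,\mathbb E\big[\operatorname{sgn}(P(Y))\,\partial_TP\big].$$

Only subsets of the $m$ given sets contribute. By Auxiliary Lemma 2,

$$|H(z)|\le m\,(1+r/\delta)^K\,\|P\|_p\qquad\text{for } |z|\le r .$$

Let $\Omega$ be the open $\delta$-neighborhood of $[0,1]$ with the disc $|z|\le r$ removed. Consider the harmonic function on $\Omega$ with boundary values $1$ on the inner circle and $0$ on the outer boundary. Its value $\zeta$ at $z=1$ lies in $(0,1)$ and depends only on $r$ and $\delta$. The maximum principle for the subharmonic function $\log|H|$ now gives the stated inequality. ∎

## Appendix C. Auxiliary lemmas

**Auxiliary Lemma 1.** *Let $P_s$ be a continuously differentiable family of distributions on a finite set, indexed by a closed interval $I$. If $\sum_x|\dot P_s(x)|\le L$ for all $s\in I$, then*

$$\sum_x\max_{s\in I}P_s(x)\le1+L|I| .$$

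**Proof.** Fix $s_0\in I$. For each $x$,

$$\max_{s\in I}P_s(x)\le P_{s_0}(x)+\int_I|\dot P_s(x)|\,ds .$$

Sum over $x$. ∎

**Auxiliary Lemma 2.** *If $p$ is $\delta$-positive, then $D_T(P)\le\delta^{-|T|}\|P\|_p$ for every function $P$. Moreover, $D_T(P)=D_T(\nabla_uP)$ for every $u\in T$.*

**Proof.** The law of $(Y_U,X_{-U})$ gives a configuration $x$ probability at most

$$2^{-|U|}\,p(x_{-U})\le(2\delta)^{-|U|}\,p(x).$$

Summing over $U\subseteq T$,

$$D_T(P)\le\Big(1+\frac1{2\delta}\Big)^{|T|}\|P\|_p\le\delta^{-|T|}\|P\|_p .$$

For the second claim, $P-\nabla_uP$ does not depend on $x_u$, so $\partial_T$ annihilates it. ∎
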